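# Entailment Between Uniformly Random Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information ordering, in the sense of van de Wetering, is a permutation invariant partial order on probability distributions that allows mixing and runs from the uniform distribution up to the pure ones. We ask which pairs of distributions such an order is able to compare. Let $x$ and $y$ be independent and uniform on the simplex with $n$ outcomes. We show that, outside an event of probability $o(1/n)$, an information ordering can put $x$ below $y$ only if they share their most likely outcome and $y$ makes it more likely, or if $y$ makes the least likely outcome of $x$ less likely. No continuity is assumed, and the order may depend on the pair. Consequently the largest fraction of pairs that an information ordering can compare is of order $1/n$. Among the pairs that can be compared at all, the fraction on which two information orderings contradict each other tends to zero.

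## 1 Introduction

In a distributional model of language a word is recorded as a probability distribution over contexts. One would like to read off from two such distributions whether one word is a more specific version of the other, as *sparrow* is of *bird*. Directional similarity scores [5] and graded versions of the Löwner order [6] have been used for this purpose.

Another option is to use a partial order. Starting from the Bayesian order of Coecke and Martin [4], van de Wetering [1] proposed axioms for an *information ordering* and met two difficulties. The first is that the axioms leave the direction of information open: his two renormalised Löwner orders rank a certain pair in opposite ways. The second is that the restricted orders, which he introduced to prevent this, compare very little. They only relate distributions that rank all $n$ outcomes alike, which is at most a fraction $1/n!$ of the pairs. His related work [2, 3] develops particular orders, also on density operators, and studies their uniqueness under further assumptions.

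The volume of comparable pairs has been studied for majorization and some of its relatives [7, 8], where the order is given by explicit inequalities. We are not aware of any such estimate that applies to all information orderings.

In this paper we ask how much the axioms themselves allow. We measure pairs by uniform volume and let $n$ grow. We will see that a fraction $1/n$ of the pairs can be compared by a single order, and that all information orderings together compare at most $(3+o(1))/n$. Up to volume $o(1/n)$, every comparison is decided by the largest or the smallest coordinate. This bears on the first difficulty as well: contradictions affect only a vanishing proportion of the comparable pairs, without any additional axiom. We determine the order of magnitude but not the best constant.

The proof rests on a deterministic obstruction. A comparison $x\sqsubseteq y$ can be reflected whenever the segment from $x$ to $y$ has two equal coordinates. For most pairs the resulting comparisons combine into a step towards the uniform distribution, which antisymmetry forbids.

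## 2 Background

Let $\Delta^n$ be the set of probability distributions on $[n]=\{1,\dots,n\}$, with $n\ge2$. Write $\bot$ for the uniform distribution, $\top_i$ for the pure ones, and $x^+$ and $x^-$ for the largest and the smallest nonzero coordinate of $x$. A nonzero vector in $[0,\infty)^n$ appearing on either side of $\sqsubseteq$ stands for its normalisation. Thus $\mathbf 1=(1,\dots,1)$ stands for $\bot$, and the unit vector $e_i$ for $\top_i$. We put $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.

**Definition 1** ([1]). An *information ordering* is a partial order $\sqsubseteq$ on $\Delta^n$ with the following properties.

1. If $x\sqsubseteq y$, then $\sigma(x)\sqsubseteq\sigma(y)$ for every permutation $\sigma$.
2. (Mixing) If $x\sqsubseteq y$, then $x\sqsubseteq x+ty\sqsubseteq y$ for every $t\ge0$.
3. The $\top_i$ are maximal, and every element lies above $\bot$ and below some $\top_i$.

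We will need two elementary consequences.

**Lemma 1.** *Let $\sqsubseteq$ be an information ordering.*

1. *If $p\sqsubseteq y$, $p_i\le p_j$ and $y_i>y_j$, then $p\sqsubseteq y'$, where $y'$ is $y$ with coordinates $i$ and $j$ exchanged.*
2. *If $y_r=y^+$, then $y\sqsubseteq y+Se_r$ for all $S\ge0$.*

*Proof.* For some $t\ge0$ the vector $q=p+ty$ has $q_i=q_j$. Mixing gives $p\sqsubseteq q\sqsubseteq y$, and exchanging the two coordinates gives $q\sqsubseteq y'$. For the second part, $y\sqsubseteq e_i$ for some $i$. The first part gives $y\sqsubseteq e_r$, and we apply mixing. ∎

Probabilities refer to independent uniform $x,y\in\Delta^n$. For a set that might not be measurable we mean outer probability.

## 3 Head Pairs and Tail Pairs

**Definition 2.** Let $x,y\in\Delta^n$ each have distinct positive coordinates. We call $(x,y)$ a *head pair* if their largest coordinates are in the same position and $x^+<y^+$. We call it a *tail pair* if $y_i<x_i$ at the position $i$ where $x$ is smallest.

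**Theorem 1.** *There are measurable sets $E_n\subseteq\Delta^n\times\Delta^n$ of probability $o(1/n)$ with the following property. If $(x,y)\notin E_n$ and $x\sqsubseteq y$ in some information ordering, then $(x,y)$ is a head pair or a tail pair.*

The proof occupies Sections 4 and 5. First we show that $1/n$ is the right scale.

### 3.1 Orders that compare many pairs

For positive distributions, the order $\sqsubseteq_L^-$ of [1] puts $x$ below $y$ exactly when $y_i/x_i$ is smallest where $x_i$ is. Representing $y$ by independent exponential variables shows that, given $x$, this has probability $x^-$. Since $\mathbb E x^-=1/n^2$, this order compares a fraction $2/n^2$ of the pairs. We can do better by keeping only the head and tail measurements of [1] and the positions at which they are attained.

Let $H(x)=\{i:x_i=x^+\}$ and $T(x)=\{i:x_i=x^-\}$. Define two strict relations.

- $x\sqsubset_H y$ if $H(y)\subseteq H(x)$ and $x^+<y^+$.
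- $x\sqsubset_T y$ if the support of $y$ is contained in that of $x$, and either $y$ vanishes somewhere on $T(x)$, or the supports are equal, $T(y)\subseteq T(x)$ and $y^-<x^-$.

Both are irreflexive, transitive and permutation invariant, and their reflexive closures satisfy the third axiom. For mixing, let $q$ lie strictly between related elements $x$ and $y$. In the first case $H(q)=H(y)$ and $x^+<q^+<y^+$. In the second, $q$ has the support of $x$, and $T(q)$ consists of the positions of $T(x)$ where $y$ is smallest. There $y_i<q_i<x_i$, so $x\sqsubset_T q\sqsubset_T y$.

Both relations therefore define information orderings. Almost surely they compare precisely the pairs with the same position of the maximum, respectively the minimum. Each does so with probability $1/n$.

These orders are not closed, but closedness costs arbitrarily little. Fix $0<\delta\le1$ and $L\ge2n$. Put $g_i(x)=\min\{\delta,(x^+-x_i)/(x^+-1/n)\}$ and $g_i(\bot)=0$, and define
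$$x\sqsubseteq y\iff g_i(x)\le g_i(y)\text{ for all }i,\ \text{ and }\ \|y-x\|_1\le L(y^+-x^+).$$
This is a permutation invariant partial order, and $\bot\sqsubseteq x\sqsubseteq\top_i$ for $i\in H(x)$. Comparable elements share a largest coordinate. Along the segment between them the ratios in $g_i$ are thus quotients of affine functions, hence monotone, and mixing follows.

The graph of this order is closed, because the $g_i$ are continuous away from $\bot$ and the norm inequality with $y=\bot$ forces $x=\bot$. In particular the order is directed complete [2, §1.3]. Every head pair is included once $\delta$ is small and $L$ is large, so the probability of comparison tends to $1/n$ as $\delta\to0$ and $L\to\infty$.

### 3.2 Comparisons and contradictions

**Theorem 2.** *For independent uniform $x,y\in\Delta^n$, the following hold as $n\to\infty$.*

1. *The probability that some information ordering compares $x$ and $y$ lies between $(2-o(1))/n$ and $(3+o(1))/n$.*
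2. *The supremum, over information orderings, of the probability of comparing $x$ and $y$ lies between $1/n$ and $(3+o(1))/n$. The same holds for closed information orderings.*
3. *The probability that there are information orderings with $x\sqsubseteq_1y$ and $y\sqsubseteq_2x$ is $o(1/n)$.*

*Proof.* Head pairs have probability $1/(2n)$. Tail pairs have probability at most $(n-1)\mathbb Ex^-<1/n$. Applying Theorem 1 in both directions gives the upper bounds. The lower bounds come from Section 3.1, since the positions of both extremes agree with probability only $1/(n(n-1))$.

For the third part we may assume, by Theorem 1, that each of $(x,y)$ and $(y,x)$ is a head pair or a tail pair. They cannot have the same type, since a head pair has $x^+<y^+$ and a tail pair has $y^-<x^-$. So say $(x,y)$ is a tail pair and the maxima are in the same position. Given $x$ and the tail condition, the maximum of $y$ is in a prescribed other position with probability at most $1/(n-1)$. This case has probability $O(n^{-2})$. ∎

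## 4 An Obstruction to Comparison

### 4.1 Folding a comparison

**Definition 3.** For $y,z\in\mathbb R^n$ write $z\trianglelefteq y$ if $\sum z_i=\sum y_i$ and
$$\sum_i(z_i-\tau_i)_+\le\sum_i(y_i-\tau_i)_+\qquad\text{whenever }\tau_1\le\dots\le\tau_n.$$

Allowing only constant $\tau$ would give majorization. Allowing increasing $\tau$ also takes the positions of the coordinates into account.

Write $v\succeq v'$ if $v'$ is obtained from $v$ by successively exchanging coordinates $i<j$ with $v_i>v_j$. On the rearrangements of a vector with distinct coordinates, this is the Bruhat order.

**Lemma 2.** *Let $y$ have distinct positive coordinates and let $z\trianglelefteq y$. Then $z$ is a convex combination of vectors $v^1,\dots,v^q$ with $y\succeq v^1\succeq\dots\succeq v^q$.*

This is a form of known results on Demazure weight polytopes. Their decomposition into matroid polytopes is due to Fink, Mészáros and St. Dizier [9], and their vertices are described in [10, 11]. The use of chains follows Littelmann's path model [12].

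We give a proof from two standard facts. First, write $w(A)=\sum_{i\in A}w_i$ and
$$B(f)=\{w: w(A)\le f(A)\text{ for all }A\subseteq[n],\ w([n])=f([n])\}.$$
For matroid rank functions $f_k$ and numbers $c_k>0$, we have $B(f_k)\subseteq[0,1]^n$ and $B(\sum c_kf_k)=\sum c_kB(f_k)$ [13, Chapter 44]. Second, the maps that put two given adjacent coordinates in increasing or in decreasing order preserve $\succeq$. This follows from the lifting property [14, Proposition 2.2.7].

*Proof.* For $s\ge0$ let $N_s(j)=\#\{i\le j:y_i>s\}$. The sets $I$ with $|I\cap[j]|\le N_s(j)$ for all $j$ are the independent sets of a matroid with rank function
$$f_s(A)=\min_{0\le j\le n}\bigl(N_s(j)+|A\setminus[j]|\bigr).$$
Fix $A$. The largest minimiser $j(s)$ is nondecreasing in $s$, since the increments of $N_s$ are nonincreasing in $s$. With $\tau_i=\inf\{s\ge0:j(s)\ge i\}$ we get
$$\int_0^\infty f_s(A)\,ds=\sum_i(y_i-\tau_i)_++\tau(A)\ge z(A).$$
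For $A=[n]$ there is equality. The integral is a finite positive combination of rank functions, so
$$z=\int_0^\infty w^s\,ds,\qquad w^s\in[0,1]^n,\qquad w^s([j])\le N_s(j),\qquad w^s([n])=N_s(n).\tag{1}$$

We show that (1) implies the conclusion, by induction on the number of inversions of $y$. If there are none, (1) forces $z=y$. Otherwise choose $i$ with $y_i>y_{i+1}$. Let $\alpha$ and $\omega$ put coordinates $i,i+1$ in increasing and in decreasing order.

In each $w^s$ replace these two coordinates $(a,b)$ by $((a+b-1)_+,\min(a+b,1))$. The new $i$th partial sum is at most $\max(N_s(i-1),N_s(i+1)-1)$, which is the value of $N_s(i)$ for $\alpha(y)$. The resulting vector $z'$ therefore satisfies (1) for $\alpha(y)$. It agrees with $z$ in the other coordinates, and $z'_i\le z_i\le z'_{i+1}$.

By induction $z'=\int_0^1v(u)\,du$, where $v$ is a step function descending along a chain below $\alpha(y)$. For $c\in[0,1]$ replace $v(u)$ by $\omega(v(u))$ when $u<c$ and by $\alpha(v(u))$ when $u\ge c$. This gives a descending chain below $\omega(\alpha(y))=y$. The $i$th coordinate of its integral is continuous in $c$. It is at most $z'_i$ for $c=0$ and at least $z'_{i+1}$ for $c=1$. For some $c$ the integral is therefore $z$. ∎

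**Theorem 3.** *Let $x,y$ be positive vectors, and let $y$ have distinct coordinates, the largest being $y_r$. Suppose that $p=x+ty$ is strictly increasing for some $t\ge0$, and that*
$$ap+b\mathbf 1\ \trianglelefteq\ y+Se_r$$
*for some $a,b>0$ and $S\ge0$. Then no information ordering has $x\sqsubseteq y$.*

*Proof.* Suppose $x\sqsubseteq y$. By mixing and Lemma 1 we have $p\sqsubseteq v^0:=y+Se_r$. Lemma 2 gives $ap+b\mathbf 1=\sum_{k=1}^qc_kv^k$ with $c_k\ge0$ and $v^0\succeq\dots\succeq v^q$. Choose $\varepsilon>0$ so small that all the vectors $p^k=p+\varepsilon\sum_{l\le k}c_lv^l$ are strictly increasing.

If $p^{k-1}\sqsubseteq v^{k-1}$, then Lemma 1 gives $p^{k-1}\sqsubseteq v^k$, and mixing gives $p^{k-1}\sqsubseteq p^k\sqsubseteq v^k$. Hence
$$p\sqsubseteq p^q=(1+\varepsilon a)p+\varepsilon b\mathbf 1.$$
Mixing applied to $\mathbf 1\sqsubseteq p$ also gives $p^q\sqsubseteq p$. These are different distributions, contradicting antisymmetry. ∎

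By permutation invariance we may relabel the coordinates before applying this theorem.

### 4.2 A counting criterion

**Lemma 3.** *Let $y,z$ be positive vectors with $z$ nondecreasing, $y_r=y^+$ and $S=\sum z_i-\sum y_i\ge0$. Put*
$$d(s)=\#\{i:y_i>s\}-\#\{i:z_i>s\}.$$
*Then $z\trianglelefteq y+Se_r$ if the following hold for some integer $1\le K<n/2$.*

- **(C1)** *$d\le0$ on $[0,\frac12]$, and $\int_0^sd\le0$ for $s\le2$.*
- **(C2)** *$d\ge-S$ on $[2,\infty)$, $\int_2^\infty d_-\le S$, and at least $S$ indices $i>r$ have $y_i\le2$.*
- **(C3)** *Both $\#\{i\le K:y_i>2\}$ and $\#\{i>n-K:y_i\le\frac12\}$ are at least $\sup|d|+\int_0^\infty|d|$.*
- **(C4)** *$\sum_{i\le j}\min(y_i,\frac12)\ge jz_j$ for $1\le j\le K$.*
- **(C5)** *$\max(y_n,2)\le z_n$, and $\sum_{i>n-k}\max(y_i,2)\le k(z_{n-k+1}-1)$ for $2\le k\le K$.*

*Proof.* Let $\tau$ be nondecreasing. Replacing its negative entries by zero does not affect the inequality to be proved, so assume $\tau\ge0$. Put $j(s)=\#\{i:\tau_i\le s\}$. Then
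$$\Psi(\tau):=\sum_i\bigl((y_i-\tau_i)_+-(z_i-\tau_i)_+\bigr)=\int_0^\infty\psi(s)\,ds,$$
where $\psi(s)=\#\{i\le j(s):y_i>s\}-\#\{i\le j(s):z_i>s\}$. Since $z$ is nondecreasing,
$$\psi(s)=\min\Bigl(\#\{i\le j(s):y_i>s\},\ \ d(s)+\#\{i>j(s):y_i\le s\}\Bigr).\tag{2}$$
In particular $\psi\ge-d_-$. Let $S'=S$ if $\tau_r$ exceeds $2$ and every coordinate of $y$ and $z$, and let $S'=0$ otherwise. We first prove
$$\Psi(\tau)\ge S'-S.\tag{3}$$

*Low levels.* On $[0,\frac12]$ we have $\psi\ge d$ by (C1). If $j(\frac12)\le K$, we also have $\int_0^{1/2}\psi\ge0$. Indeed, this integral is
$$\sum_{i\le j(1/2)}\Bigl(\bigl(\min(y_i,\tfrac12)-\tau_i\bigr)_+-\bigl(\min(z_i,\tfrac12)-\tau_i\bigr)_+\Bigr).$$
Terms with $\tau_i\ge z_i$ are nonnegative. If $l$ is the last index in the sum with $\tau_l<z_l$, each term with $i\le l$ is at least $\min(y_i,\frac12)-z_l$, and (C4) applies.

*High levels.* We have $\int_2^\infty\psi\ge S'-S$. For $S'=0$ this follows from (C2). For $S'>0$ we have $j(s)<r$ whenever $s<\tau_r$, so (2) and (C2) give $\psi\ge0$ on $[2,\infty)$.

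If $j(2)\ge n-K$, we also have $\int_2^\infty(\psi-d)\ge S'$. This integral is
$$\sum_{i>j(2)}\Bigl(\bigl(\tau_i-\max(y_i,2)\bigr)_+-\bigl(\tau_i-\max(z_i,2)\bigr)_+\Bigr).$$
Terms with $\tau_i\le z_i$ are nonnegative. If $l$ is the first index in the sum with $\tau_l>z_l$, each term with $i\ge l$ is at least $z_l-\max(y_i,2)$. By (C5) the sum is nonnegative, and it is at least $n-l+1$ when $l<n$. When $S'>0$ we have $l\le r\le n-S$ by (C2), which gives the claim.

*Middle levels.* Let $s\in[\frac12,2]$. By (2) and (C3), $j(s)\ge K$ implies $\psi(s)\ge d(s)$, and $j(s)\le n-K$ implies $\psi(s)\ge0$. If both hold, then $\psi(s)\ge\int|d|$.

There are now three cases.

- If $j(2)<n-K$ and $j(\frac12)>K$, then $\Psi\ge\frac32\int|d|-\int|d|\ge0$.
- If $j(2)<n-K$ and $j(\frac12)\le K$, the three ranges contribute at least $0$, $0$ and $S'-S$.
- If $j(2)\ge n-K$, put $s^*=0$ when $j(\frac12)>K$, and $s^*=\inf\{s:j(s)>K\}\in[\frac12,2]$ otherwise. Then $\Psi\ge S'+\int_{s^*}^\infty d\ge S'-S$, by (C1) and $\int_0^\infty d=-S$.

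This proves (3). It remains to show that
$$\Psi(\tau)+(y_r+S-\tau_r)_+-(y_r-\tau_r)_+\ge0.$$
If $\tau_r\le y_r$, this follows from $\Psi\ge-S$. So let $\tau_r>y_r$. If $\tau_i\ge z_i$ for all $i\ge r$, we can make these $\tau_i$ arbitrarily large without changing $\Psi$, and (3) gives $\Psi\ge0$. Otherwise replace every $\tau_i$ by $\min(\tau_i,y_r)$. The terms involving $y$ are unchanged, and those involving $z$ increase by at least $\tau_r-y_r$ in total. Applying (3) to the new sequence gives $\Psi(\tau)\ge\tau_r-y_r-S$, which suffices. ∎

## 5 Random Pairs

Let $E_n$ consist of the pairs that are neither head nor tail pairs and to which Theorem 3 does not apply after any relabelling. This set is semialgebraic, hence measurable. We must show that it has probability $o(1/n)$.

From now on $x$ and $y$ have independent standard exponential coordinates, so their normalisations are uniform. We view the $(x_i,y_i)$ as $n$ points in the plane. Fix a sufficiently small absolute constant $\kappa>0$ and put $K=\lfloor\kappa n\rfloor$. We take a large number $\rho_0$, and then $n$ large in terms of $\rho_0$. The constants $c$, $C$ and those in $O(\cdot)$ do not depend on $\rho_0$.

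### 5.1 Two trials

Call the point $(\xi,y^+)$ with the largest second coordinate the *peak*. The number $\rho=ne^{-\xi}$ is roughly its rank from the top in $x$. It is uniform on $(0,n)$ and independent of $y^+$ and of the other points. Put $N=n/\sqrt{\log n}$ and $R=\min(\rho,N)$, and choose parameters as follows.

| Regime | $\eta$ | $S$ | $M$ |
|---|---|---|---|
| (a) $\rho<\rho_0$ | $(\log n)^{-1/2}$ | $0$ | $\log\log n$ |
| (b) $\rho_0\le\rho<N$, and (c) $\rho\ge N$ | $R^{-0.6}/\log n$ | $R/10$ | $\log^2R$ |

Put also $\theta=S/n$ and $\gamma=n^{-0.99}$. Always $\eta\ge n^{-0.61}$ and $n^{-0.4}\le\eta+\theta=o(1)$.

We try two candidates for the vector $z$ of Lemma 3:
$$\begin{aligned}\text{Trial A:}\quad&m=(1-\eta)x+\eta\mathbf 1,&&z=\lambda m;\\ \text{Trial B:}\quad&m=(1-\eta)x+\eta y,&&z=\lambda m+\beta\mathbf 1,\quad\beta=\min\bigl(\gamma,(y_1-\lambda m_1)_+\bigr).\end{aligned}$$
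In each trial we relabel the points so that $m$ is increasing, and choose $\lambda>0$ by continuity so that $\sum z_i=\sum y_i+S$. A trial *starts well* if $y_1>\lambda m_1$. In that case $z$ has the form $a(x+ty)+b\mathbf 1$ required in Theorem 3.

In regimes (b) and (c) we run both trials. In regime (a) we run trial A, unless the peak also has the largest first coordinate. In that case we delete the peak and run trial B on the other $n-1$ points.

Call an event *negligible* if

- in (a), its conditional probability tends to zero for each fixed $\rho$;
- in (b), its conditional probability given $\rho$ is $O(R^{-1.08})$;
- its intersection with (c) has probability $O(N^{-1.08})$.

Integrating over $\rho$, with bounded convergence in (a), shows that a negligible event has probability
$$o(1/n)+O(\rho_0^{-0.08}/n).\tag{4}$$

In (c) the parameters are deterministic and we work with all $n$ independent points. In (a) and (b) we work with the points other than the peak. Their law has density $n\exp(-\max y_i)$ with respect to that of $n-1$ independent points, and this density has bounded tenth moment. By Hölder's inequality, a probability $q$ for independent points becomes $O(q^{0.9})$.

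It therefore suffices to compute with independent points and to obtain $o(1)$ in (a) and $O(R^{-1.2})$ in (b) and (c). In (a) and (b) we have $\xi\to\infty$, so the peak plays no part in statements about the first $K$ points. It changes counts by at most one, and we mention it where this matters.

### 5.2 Checking the criterion

**Lemma 4.** *Outside a negligible event, every trial that is run and starts well satisfies (C1)–(C5), except possibly for the inequality $y_n\le z_n$ in regimes (b) and (c).*

*Proof.* We discard negligible events as we go. We may assume that all coordinates of $x$ and $y$ are at most $4\log n$ and that both sums are $n+O(\sqrt n\log n)$. Then
$$\lambda=1+\theta+O(n^{-0.49}).\tag{5}$$
In (b) and (c) the numbers $\eta x_i$ and $\eta y_i$ are at most $4\rho_0^{-0.6}$, which is small.

We may also assume that for every half-line, if the expected number of $y_i$ or of $m_i$ in it is $k$, then the actual number is
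$$k+O\bigl(M(1+k)^{0.51}\bigr).\tag{6}$$
To see this, apply Bernstein's inequality at integer values of $k$ and interpolate by monotonicity. The failure probability is at most $C\sum_k\exp(-cM(1+k)^{0.02})=O(e^{-cM})$.

In trial B we may further assume:

(X) There are no two points with $m_i\le2\gamma$ of which one has $y_i\le n^{-0.98}$.

This fails with probability $O(n^2\cdot\gamma n^{-0.98}\cdot\gamma^2/\eta)=O(n^{-1.3})$.

Let $G(s)=1-e^{-s}$, and let $F$ be the distribution function of a coordinate of $m$ before relabelling. In trials A and B respectively,
$$1-F(s)=e^{-(s-\eta)_+/(1-\eta)},\qquad 1-F(s)=\frac{(1-\eta)e^{-s/(1-\eta)}-\eta e^{-s/\eta}}{1-2\eta}.$$
With $\phi(u)=(1-u)_+$ in A and $\phi(u)=e^{-u}$ in B, these formulas give
$$G(s)-F(s)=\eta\bigl((1-s)e^{-s}-\phi(s/\eta)\bigr)+O(\eta\min(s,\eta))\qquad(0\le s\le3),\tag{7}$$
$$1-F(s)\le e^{-(1+\eta/4)s}\qquad(s\ge1.9).\tag{8}$$

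**Condition (C1).** For $\gamma\le s\le\frac12$, (5) and (7) give $G(s)-F(s/\lambda)\ge c(\min(s,\eta)+\theta s)$. Hence
$$d(s)\le-c\bigl(n\min(s,\eta)+Ss\bigr)+O\bigl(M(ns)^{0.51}\bigr).$$
This is negative for $s\le\eta$, because $ns\ge n^{0.01}$. For $s\ge\eta$ it is negative in (a) and when $R\le n^{0.55}$, because then $n\eta\ge n^{0.66}$. When $R>n^{0.55}$ we use
$$n\eta+Ss\ge(n\eta)^{0.49}(Ss)^{0.51}\ge n^{0.09}(ns)^{0.51}.$$

For $s<\gamma$, a coordinate of $z$ can be at most $s$ only in trial B with $\beta<\gamma$. Then $z_1=y_1$, and (X) rules out $z_2\le s$. So again $d(s)\le0$.

For $\frac12\le s\le2$, (5)–(7) give
$$\int_0^sd=-n\Bigl(\eta se^{-s}+\theta\int_0^sue^{-u}\,du+o(\eta+\theta)\Bigr)<0.$$

**Condition (C2).** Suppose first that $R>n^{0.55}$. By (5), (6) and (8), for $s\ge2$,
$$-d(s)\le n\bigl(e^{-(1-1.1\theta)s}-e^{-s}\bigr)+O(n^{0.52})\le1.1\,Sse^{-0.99s}+O(n^{0.52}).$$
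Also $d(s)=0$ for $s>5\log n$. On $[2,\infty)$ the supremum and the integral of $1.1se^{-0.99s}$ are both below $\frac12$. This gives the two bounds on $d$.

Otherwise $\eta\ge n^{-0.34}$ and $\theta\le n^{-0.45}$. Let $s\ge2$ and $k=ne^{-s}$. The inequality $z_i>s$ implies $m_i>(1-n^{-0.44})s$. By (8), the expected number of such points is at most $ke^{-\eta s/5}$. Thus
$$d(s)\ge k(1-e^{-\eta s/5})-O\bigl(M(1+k)^{0.51}\bigr).\tag{9}$$
This is positive for $k\ge n^{0.9}$. For smaller $k$ we have $s\ge0.1\log n$, and we treat the two remaining regimes separately.

In (b) we then have $\eta s\ge0.1R^{-0.6}$. So (9) is positive for $k\ge R^{1.3}$, and is at least $-R^{0.7}$ for smaller $k$. With failure probability at most $R^{-2}$, no point other than the peak has $z_i>\log(nR^2)$. The peak has $z_r\le\xi+2<\log n$. Hence $d$ is negative on a part of $[2,\infty)$ of length at most $3.3\log R$, and both bounds follow for large $\rho_0$.

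In (a) we have $\eta s\ge0.1\sqrt{\log n}$, so (9) is positive for $k\ge M^3$. At the level where $k=M^3$, the expected count $ke^{-\eta s/5}$ tends to zero. In trial A the peak has $z_r\le\log n-\sqrt{\log n}+O_\rho(1)$, which is below that level. Hence $d\ge0$ on $[2,\infty)$, as required.

The last part of (C2) is vacuous in (a). In (b) and (c), every point with $x_i>\log(n/R)+1$ comes after the peak. The number of these with $y_i\le2$ is binomial with mean at least $0.3R$. It is less than $S$ with probability at most $e^{-cR}$.

**Condition (C3).** The function $F$ tends uniformly to $G$. Together with (5), (6) and (8), this gives $\sup|d|+\int|d|=o(n)$. By (6), the points with $x_i<\kappa/2$ and $2<y_i<3$ are among the first $K$. Those with $x_i>\log(2/\kappa)$ and $y_i\le\frac12$ are among the last $K$. There are at least $cn$ of each kind, except with exponentially small probability.

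**Condition (C4).** By (6) and (7),
$$m_j\le2j/n+C\eta\qquad(j\le K).\tag{10}$$
Starting well gives $z_1\le y_1$, so the case $j=1$ holds. Let $j\ge2$. If $m_j<\gamma$, we are in trial B and $nF(\gamma)\le1$, so $j=O(M)$. Then (X) gives $y_1>n^{-0.98}>3j\gamma\ge jz_j$.

If $m_j=\mu\ge\gamma$, then $z_j\le3\mu$. Condition on $\mu$, on which point is $j$th, and on the set of points preceding it. The second coordinates of these $j$ points are independent, with densities at most
$$2+4\eta/\mu.\tag{11}$$
In trial A they are standard exponentials. In trial B each density is supported on $[0,\mu/\eta]$. For the $j$th point it is a truncated exponential of rate at most one. For the others it is $e^{-y}$ times a nonnegative concave decreasing function, which is at least half its maximum on the first half of the interval. Both descriptions give (11).

It follows that $\mathbb E\exp(-\min(y_i,\frac12)/(3\mu))\le12(\mu+\eta)$. By Markov's inequality, (C4) fails at $j$ with conditional probability at most $(33(\mu+\eta))^j$. By (10) the total failure probability is at most
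$$\sum_{j=2}^K(66j/n+C\eta)^j=O(\eta^2),$$
which is negligible.

**Condition (C5).** Put $\ell_k=\log(n/k)$ for $k\le K$. Since $m\ge(1-\eta)x$, the expected number of $m_i$ above $0.99\ell_k$ is at least $k(n/k)^{0.005}\ge\max(2k,n^{0.005})$. So (5) and (6) give $z_{n-k+1}\ge0.98\ell_k$. As $\kappa$ is small, it suffices to show that the last $k$ values $y_i$ sum to at most $0.9k\ell_k$.

Let $Y_k$ be the sum of the last $k$ values in our independent sample. Given the $m_i$, the $y_i$ are independent and satisfy $\mathbb Ee^{0.9y_i}\le11$. Hence
$$\mathbb P(Y_k>hk\ell_k)\le\bigl(11(k/n)^{0.9h}\bigr)^k.$$

In (b) and (c) take $h=0.8$. The sum of these probabilities over $2\le k\le K$ is $O(n^{-1.44})$. In (b) we must add the peak if it is among the last $k$ points. Then $k>S\ge\rho_0/10$, so it contributes at most $4\log n\le0.1k\ell_k$.

In (a) take $h=0.1$. The sum over $1\le k\le K$ is $o(1)$. In trial A the peak is not last, and we may assume $y^+\le1.1\log n$. This is at most $0.6k\ell_k$ for $k\ge2$. ∎

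### 5.3 The two ends

*Proof of Theorem 1.* Suppose the normalisations of $x$ and $y$ form neither a head pair nor a tail pair. We keep the assumptions made in the proof of Lemma 4.

*The last coordinate.* In (b) and (c), let $x^*$ be the largest first coordinate among the points other than the peak. In either trial the last point is not the peak, and
$$x_n\ge x^*-1,\qquad z_n\ge\lambda(1-\eta)x^*\ge(1+\theta)x^*-1.$$
Given $\rho$, the first coordinates of the points other than the peak are independent exponentials, independent of all second coordinates. Each of their second coordinates is stochastically smaller than a standard exponential.

Let $J$ count those points with $x_i\ge x^*-1$. Given $x^*$, the variable $J-1$ is binomial with success probability $O(e^{-x^*})$, so $J$ has bounded second moment. By Cauchy–Schwarz, the event $y_n>z_n$ has conditional probability at most
$$\mathbb E\bigl[Je^{1-(1+\theta)x^*}\bigr]=O(n^{-1-\theta}).$$
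Regime (b) has probability at most $(\log n)^{-1/2}$, and in (c) we have $n^{-\theta}=e^{-\sqrt{\log n}/10}$. So the total probability is $o(1/n)$.

*The first coordinate.* By (10) and (11), each trial starts badly with probability $O(\eta)$. In (a) this is negligible. In (b) and (c) we need only one trial to start well. Suppose neither does, and let $P$ and $Q$ be the first points of trials A and B. Then $y_P\le C\eta$, and in trial B we have $y_Q\le2m_Q\le C\eta$.

If $P\ne Q$, condition on all first coordinates, on $Q$ and on $y_Q$. The variable $y_P$ is then an exponential conditioned to exceed a given number, so $y_P\le C\eta$ has probability $O(\eta)$. The condition on $Q$ also has probability $O(\eta)$. Their product is negligible.

If $P=Q$, put $\Lambda=1+(\log n)^{-1/2}$, so that $\lambda\le\Lambda$. Starting badly in trial B gives $y_P\le\Lambda((1-\eta)x_P+\eta y_P)$, and hence $y_P\le\Lambda^2x_P$. The point $P$ minimises $x$, and we do not have a tail pair, so also $y_P\ge x_P/\Lambda$. The unconditional probability of these two inequalities is at most
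$$(\Lambda^2-\Lambda^{-1})\,\mathbb E\min_ix_i=o(1/n).$$

Outside the discarded events, some trial now starts well and satisfies Lemma 3. Theorem 3 applies at once, except when we deleted the peak.

*Restoring the peak.* In this case $\xi=x^+$. Since we do not have a head pair, $\xi\ge y^+-n^{-0.4}$. The variable $y^+$ is independent of $\xi$ and has density at most one, so the event $|\xi-y^+|\le n^{-1/3}$ is negligible in (a). We may thus assume $\xi>y^++n^{-1/3}$.

Extend $z$ to the peak by the formula of trial B. The peak comes last, and by (5),
$$z_n=\lambda\bigl((1-\eta)\xi+\eta y^+\bigr)+\beta\ge y^+.$$
We already know that $z\trianglelefteq y$ on the other coordinates. Hence $z\trianglelefteq y+(z_n-y^+)e_n$, and Theorem 3 applies here too.

The probability of $E_n$ is therefore bounded by (4). Since $\rho_0$ can be taken arbitrarily large, it is $o(1/n)$. ∎

## 6 Conclusion and Further Research

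Measured by uniform volume in high dimension, the axioms for an information ordering are already restrictive. They permit comparisons on a fraction of order $1/n$ of the pairs, and on all but a vanishing part of that fraction they determine the direction. The two concerns behind the renormalised Löwner orders, the head and the tail of a distribution, account for almost every possible comparison.

The constants in Theorem 2 remain open. Every head pair is compared by $\sqsubseteq_H$, but $\sqsubseteq_T$ handles only the tail pairs whose minima are in the same position. We have not determined which other tail pairs can be compared, or whether a single order can exceed $(1+o(1))/n$.

Our estimates are asymptotic, and distributions obtained from a corpus are far from uniformly random. Theorem 3 has neither restriction. It could be applied to smoothed word vectors to certify that a given entailment cannot be expressed by any information ordering. It would also be useful to find the analogue of Theorem 1 for sparse or heavy-tailed models.
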